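# Inference for Personalized Treatment Decision with Site-Specific Logistic Propensity Scores: A log log n Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for sparse treatment–covariate interactions in an observational study with an unspecified baseline function. The propensity score follows a correctly specified logistic model with bounded logits. It has very many coefficients and no sparsity, as when every physician prescribes by a different rule. We give a sequential rule for discarding patients after which the others form a randomized trial with known assignment probabilities, up to an error smaller than any power of $n$. Only a vanishing fraction is discarded if the patients can be split into blocks whose propensity designs have ranks $d_j$ with $\sum_j d_j\log(d_j\log n)=o(n)$. Under moment, design and sparsity conditions on the outcome model, a de-sparsified Lasso is then asymptotically normal with the variance of its known-propensity counterpart.

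For blocks of polylogarithmic rank this allows $o(n/\log\log n)$ propensity coefficients, and that order is optimal. With bounded outcomes and sites having $m$ patients and $r$ coefficients each, where $m\ge Cr\log(2r)$, the minimax error for a single interaction at the worst fixed design is of order $n^{-1/2}+\exp\{-e^{\Theta(m/r)}\}$.

**MSC 2020 subject classifications:** Primary 62D20, 62J07; secondary 62C20.

**Keywords and phrases:** A-learning, Incidental Parameters, Large p Small n, Model Misspecification, Propensity Score.

## 1. Introduction

A-learning [14, 16] models only the part of the outcome that determines the better treatment. For patient $i=1,\dots,n$, let $Y_i$ be the outcome, $A_i\in\{0,1\}$ the treatment, and $X_i\in\mathbb R^p$ the covariates, possibly including a constant. Assume
$$Y_i=\mu_i+A_i\,\beta_0^TX_i+\epsilon_i, \tag{1}$$
where the baseline $\mu_i$ is an unspecified function of pre-treatment information. Jeng, Lu and Peng [12] proposed confidence intervals for $\beta_0$ when $p>n$. Their protection against the unknown baseline comes from a known randomization probability. They left open the observational case, in which a high-dimensional propensity model is correct but must be estimated. This paper asks how large that model can be.

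If the propensity is linear in its coefficients, projection removes them, and $o(n)$ coefficients can be allowed [9]. The logistic model is harder. Sparse methods that tolerate a wrong outcome model need about $o(\sqrt n/\log p)$ nonzero propensity coefficients [10, 18, 19]. Results with dimension proportional to $n$ use Gaussian or similar covariates and a model for the outcome regression [5, 7]. Recent higher-order debiasing reaches dimension $o(n/\log^2n)$ for linear projection and precision matrix functionals [6].

Conditioning on the logistic sufficient statistic removes the coefficients exactly [17]. With continuous covariates, however, that statistic usually determines all the assignments. One can blur it [1], but recording it to accuracy $n^{-1/2}$ generally takes of order $\log n$ bits per coefficient, and each patient supplies at most one bit.

We show that of order $\log\log n$ patients per coefficient suffice when the design splits into blocks of polylogarithmic rank, and that this order is necessary in the worst case. The idea is to balance polynomials of degree $k\approx\log n$ in the sufficient statistic instead of conditioning on it. Such polynomials approximate the relevant likelihood ratios very accurately, but their signs carry only of order $\log k$ bits per coefficient in a small block.

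The results are as follows.

- Theorem 2.1 extracts a sequentially randomized trial from the study. It is a finite-sample result for every logistic design with bounded logits.
- Theorem 2.5 gives the limiting distribution of a de-sparsified estimator under Conditions 1–6 below.
- Theorem 3.1 bounds the worst-design minimax error from both sides. The cost of not knowing the propensity is doubly exponentially small in the number of patients per coefficient.

The closest earlier idea is functional differencing [4] and its approximate version [8], which seek moment conditions that are free, or nearly free, of incidental parameters. To our knowledge, neither the doubly exponential rate nor the extraction of a trial at this scale has been obtained before.

## 2. Method and Theory

### 2.1. An A-learning framework with unknown propensity score

Let $\mathcal X$ be the $\sigma$-field of everything fixed before treatment. It contains the $X_i$, the unobserved $\mu_i$, observed propensity features $z_i$, and a working baseline $\mu_i^*$. The working baseline may be zero or may be fitted on external data.

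Throughout, the pairs $(A_i,\epsilon_i)$ are independent given $\mathcal X$, $E(\epsilon_i\mid A_i,\mathcal X)=0$, and $\pi_i=P(A_i=1\mid\mathcal X)$ satisfies
$$\operatorname{logit}\pi_i=z_i^T\alpha,\qquad |z_i^T\alpha|\le B, \tag{2}$$
with $\alpha$ unknown and $B\ge1$ a known constant. No distribution is assumed for the $z_i$.

Using only pre-treatment information, split the patients into blocks. Block $j$ has $n_j$ patients. Let $d_j$ be the rank of their vectors $z_i$, or 1 if that rank is zero. Within a block, the vector $\eta$ of logits lies in $\mathcal E=L\cap[-B,B]^{n_j}$ for a known subspace $L$ of dimension $d_j$. The block's assignment vector has law $P_\eta(a)\propto e^{\eta^Ta}$.

### 2.2. A randomized trial inside the observational study

For each block, Section A.1 constructs a linear sufficient statistic $T(a)\in\mathbb R^{d_j}$. It also partitions $\{0,1\}^{n_j}$ into at most $(2Bd_jn_j+2)^{d_j}$ cells such that
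$$|\eta^T(a-a')|\le1\quad\text{for all }\eta\in\mathcal E\text{ and all }a,a'\text{ in one cell}. \tag{3}$$

Fix an integer $k\ge2$ and $\delta\in(0,1)$. Let $\mathcal P_k$ consist of the functions of $a$ that are polynomials of degree at most $k$ in $T(a)$. Put
$$\gamma(x)=\min\{1+\delta,(1-x)_+\},\qquad \Gamma(x)=\int_x^\infty\gamma(y)\,dy.$$

The procedure uses the observed assignments but announces information about them gradually. First, in each block, announce the cell containing the assignment vector, and let $\nu$ be uniform on that cell. Let $\hat\eta$ maximize $E_\nu\log P_\eta(a)$ over $\mathcal E$. The corresponding probabilities $\hat\pi_i$ are never updated. Write $\bar a_i=a_i-\hat\pi_i$. Then repeat the following $n$ times.

1. Visit a patient $i$ chosen uniformly from all those not yet visited. Using the current $\nu$ of that patient's block, compute
$$f_i\in\operatorname*{argmin}_{f\in\mathcal P_k}E_\nu\,\Gamma\{\bar a_if(a)\},\qquad \chi_i(a)=\frac{\gamma\{\bar a_if_i(a)\}}{1+\delta}. \tag{4}$$
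2. Enroll the patient, setting $R_i=1$, with probability $\chi_i$ evaluated at the block's observed assignment vector. Otherwise set $R_i=0$.
3. Announce $R_i,A_i,Y_i$. Multiply $\nu(a)$ by $\chi_i(a)^{R_i}\{1-\chi_i(a)\}^{1-R_i}1\{a_i=A_i\}$ and renormalize.

Treatment-dependent thinning is familiar from von Neumann's fair coin and from local case-control sampling [11]. Program (4) has the form of Deville and Särndal's bounded calibration, applied here to possible assignment vectors rather than to patients.

Let $\mathcal H_t$ be generated by $\mathcal X$, the announced cells and the first $t$ visits. Let $\mathcal G_t$ also contain the identity of the next patient, and let $U_t$ be the unvisited set. For $i\in U_t$, let $\phi_{t,i}$ be the probability, given $\mathcal H_t$, that $i$ would be rejected if visited next. Define
$$D=\max_{0\le t<n}\sum_{i\in U_t}\phi_{t,i},\qquad \mathcal K=\sum_jd_j\log(n_jk),\qquad \rho=\frac{e^2}{(k+1)!}.$$

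**Theorem 2.1.** *Assume (1) and (2). There is a constant $C_B$, depending only on $B$, such that the following hold for every design and every choice of blocks.*

*(a) The patient $i$ visited at step $t+1$ satisfies $|E\{R_i(A_i-\hat\pi_i)\mid\mathcal G_t\}|\le\rho$.*

*(b) $E(\|\hat\pi-\pi\|_2^2\mid\mathcal X)\le C_B\mathcal K$.*

*(c) $E(D\mid\mathcal X)\le2\delta n+\exp(C_B\delta^{-4})\,\mathcal K$, and $E\{\sum_i(1-R_i)\mid\mathcal X\}\le2\{nE(D\mid\mathcal X)\}^{1/2}$.*

By (a), replacing an enrolled patient's treatment by a fresh Bernoulli$(\hat\pi_i)$ draw changes the law of one step by at most $\rho$ in total variation. The announced record is therefore within $n\rho$ of the record of a sequentially randomized trial. The error $\rho$ decreases factorially in $k$, while the cost $\mathcal K$ grows only as $\log k$.

### 2.3. De-sparsified estimation with misspecified baseline function

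The target is $h^T\beta_0$ for a given vector $h$. Put $\ell=\log(np)$. All quantities may depend on $n$, except $B$ and the generic constants $c,C>0$. Consider the following assumptions.

*Condition 1:* $E(\epsilon_i^2\mid A_i,\mathcal X)\ge c$ and $E(\epsilon_i^4\mid A_i,\mathcal X)\le C$.

*Condition 2:* With $\Lambda_i=1+|\mu_i-\mu_i^*|+|\beta_0^TX_i|$, we have $n^{-1}\sum_i\Lambda_i^4\le C$ with probability tending to one.

*Condition 3:* The $X_i$ are i.i.d., $\|X_i\|_\infty\le C$, and $\Sigma=E(X_iX_i^T)$ has smallest eigenvalue at least $c$. Also, $E|\theta^TX_i|\ge c(\theta^T\Sigma\theta)^{1/2}$ for all $\theta$.

*Condition 4:* $\|h\|_\infty=1$, and $u=\Sigma^{-1}h$ satisfies $\|u\|_1\le C$.

*Condition 5:* $s_0=\max(1,\|\beta_0\|_0)=o(\sqrt n/\ell)$.

*Condition 6:* $\sum_jd_j\log(d_j\log n)\le\kappa_nn$ for a known sequence $\kappa_n\to0$.

Conditions 1–5 parallel those of [12]. The fourth moments, the variance lower bound, the bound on $\beta_0^TX_i$ and the norm comparison in Condition 3 are additional. Condition 2 limits only the size of the baseline, which need not be estimable. Set
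$$k=\lceil\log n\rceil,\qquad \delta=\{\log(1/\kappa_n)\}^{-1/5},\qquad N=\lfloor(1-\delta^{1/4})n\rfloor,$$
and let $\lambda_0=\sqrt{\ell/n}$ and $\lambda=C_0\lambda_0$ for a sufficiently large constant $C_0$.

Define
$$W_i=\frac{R_i(A_i-\hat\pi_i)}{\hat\pi_i(1-\hat\pi_i)},\qquad \omega_i=W_i(A_i-\hat\pi_i)=R_i+(1-2\hat\pi_i)W_i. \tag{5}$$
The initial estimator is the weighted Lasso
$$\hat\beta\in\operatorname*{argmin}_\beta\ \frac1n\sum_i\frac{R_i\{Y_i-\mu_i^*-(A_i-\hat\pi_i)\beta^TX_i\}^2}{\hat\pi_i(1-\hat\pi_i)}+2\lambda\|\beta\|_1.$$
With $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$, let $\hat u$ minimize $\|x\|_1$ subject to $\|\hat\Sigma x-h\|_\infty\le\lambda$.

The usual correction [21, 22] would use the weights $\hat u^TX_i$. Rejections disturb the balance achieved by these weights, and refitting them afterwards would lose the martingale structure in Theorem 2.1(a). We repair them as patients are visited, using Blackwell's approachability strategy [3]. Predictable weights also appear in online debiasing [23].

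Let the subscript $t$ refer to the patient visited at step $t$. Starting from $v_0=0\in\mathbb R^p$, set
$$q_t=\hat u^TX_t+\delta^{1/10}\operatorname{sign}\Big\{\sum_{l=1}^pX_{t,l}\sinh(\lambda_0v_{t-1,l})\Big\},\qquad v_t=v_{t-1}+h-q_t\omega_tX_t.$$
The de-sparsified estimator is
$$\hat b=h^T\hat\beta+\frac1N\sum_{t\le N}q_t\hat\xi_t,\qquad \hat\xi_t=W_t\{Y_t-\mu_t^*-(A_t-\hat\pi_t)\hat\beta^TX_t\}.$$
With $\xi_i=W_i(\mu_i+\hat\pi_i\beta_0^TX_i-\mu_i^*+\epsilon_i)$, it decomposes as
$$\hat b-h^T\beta_0=\frac1N\sum_{t\le N}q_t\xi_t+\frac1Nv_N^T(\hat\beta-\beta_0). \tag{6}$$
Two lemmas control the last term.

**Lemma 2.2.** *Under (1), (2) and Conditions 1–6, $\|\hat\beta-\beta_0\|_1=O_P(s_0\lambda_0)$.*

**Lemma 2.3.** *Under (1), (2) and Conditions 1–6, $\|v_N\|_\infty=O_P(\sqrt{n\ell})$.*

If the true propensity were used and nobody were discarded, the score and its variance would be
$$\psi_i=u^TX_i\,\frac{A_i-\pi_i}{\pi_i(1-\pi_i)}\,(\mu_i+\pi_i\beta_0^TX_i-\mu_i^*+\epsilon_i),\qquad \sigma_n^2=\frac1n\sum_iE(\psi_i^2\mid\mathcal X).$$

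**Lemma 2.4.** *Under (1), (2) and Conditions 1–6, $c\le\sigma_n\le C$ with probability tending to one. Moreover, $n^{-1}\sum_{t\le N}q_t^2\xi_t^2=\sigma_n^2+o_P(1)$ and $(\sigma_n\sqrt n)^{-1}\sum_{t\le N}q_t\xi_t\to_d\mathcal N(0,1)$.*

Together these give the limiting distribution.

**Theorem 2.5.** *Assume (1), (2) and Conditions 1–6, and let $\hat\sigma^2=N^{-1}\sum_{t\le N}q_t^2\hat\xi_t^2$. Then*
$$\sqrt n\,(\hat b-h^T\beta_0)/\sigma_n\to_d\mathcal N(0,1),\qquad \hat\sigma/\sigma_n\to_P1.$$

When $\pi_i$ is constant, $\sigma_n^2$ is the sample version of the sandwich variance given in [12] for a randomized trial.

### 2.4. Some examples for the propensity model

*Example 1: Site-specific rules.* Each site has its own logistic rule, with between 1 and $(\log n)^C$ coefficients. Site sizes are arbitrary. Take the sites as blocks. Condition 6 holds if the total number $d$ of coefficients is $o(n/\log\log n)$.

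*Example 2: Shared coefficients.* Add $d_0\le(\log n)^C$ coefficients common to all sites, and merge the sites into blocks $d_0$ at a time. The ranks remain polylogarithmic and sum to at most $2d+d_0$. Thus $d=o(n/\log\log n)$ again suffices.

*Example 3: No block structure.* For a single block of rank $d$, Condition 6 holds if $d=o(n/\log n)$.

### 2.5. Interval estimation and p-value

Under the assumptions of Theorem 2.5, the interval
$$\hat b\pm\Phi^{-1}(1-\alpha_0/2)\,\hat\sigma/\sqrt N$$
has asymptotic coverage $1-\alpha_0$, where $\Phi$ is the standard normal distribution function. Taking $h$ to be the $l$th coordinate vector gives the asymptotic p-value $2\Phi(-\sqrt N|\hat b|/\hat\sigma)$ for $\beta_{0,l}=0$.

## 3. The Minimax Rate

Consider $n/m$ sites, each with $m$ patients and its own $r\le m$ propensity coefficients. Fix signs $x_i\in\{-1,1\}$ and a design $Z=(z_i)$. Let $\mathcal M(Z)$ contain all laws of independent pairs $(A_i,Y_i)$ that satisfy (2) and
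$$Y_i\in[0,1],\qquad E(Y_i\mid A_i)=\mu_i+A_ix_i\beta.$$
Let $t(Z)$ be the infimum of those $t$ for which some estimator, possibly randomized, is within $t$ of $\beta$ with probability at least $0.9$ throughout $\mathcal M(Z)$. Put $t^*=\sup_Zt(Z)$.

**Theorem 3.1.** *There are $c,C>0$, depending only on $B$, such that the following hold.*

*(a) If $m\ge Cr\log(2r)$, then $t^*\le C\{n^{-1/2}+\exp(-e^{cm/r})\}$.*

*(b) With $J=2^{\lceil m/r\rceil}$, we have $t^*\ge\max\{cn^{-1/2},\tfrac12(6J^2)^{-J-2}\}$. The second term is at least $\exp(-e^{Cm/r})$.*

Suppose that $r$ is bounded by a fixed power of $\log n$. The error is then $O(n^{-1/2})$ for every design once $m/r$ exceeds a large multiple of $\log\log n$. In contrast, if $m/r\le(1-\varepsilon)\log_2\log n$ for a fixed $\varepsilon>0$, then $t^*\ge n^{-o(1)}$, and no polynomial rate is possible. With $x_i\equiv1$, the laws used in (b) satisfy Conditions 1–5. The order $n/\log\log n$ in Example 1 therefore cannot be improved.

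The interaction model is essential here. A standard moment-matching argument, of the kind used in [24], shows that an unrestricted average effect needs exponentially larger sites.

**Proposition 3.2.** *Let each site have its own constant propensity, satisfying (2), and its own treatment effect, with $Y_i\in[0,1]$. There is $c>0$ such that, if $m\le c\log n$ and $n$ is large, no estimator is uniformly within $n^{-1/4}$ of the average of the site effects with probability $0.9$.*

## 4. Discussion

Under Conditions 1–6, a correct logistic propensity model gives the same first-order protection against the baseline as known assignment probabilities.

Our threshold is shown to be sharp only for blocks of polylogarithmic rank. For one unstructured block we prove that $o(n/\log n)$ coefficients are allowed and that a large multiple of $n/\log\log n$ is not. We do not close this gap. The lower bound concerns the worst fixed design, and particular designs can be easier.

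The procedure establishes what is statistically possible, and we make no claim about its performance at ordinary sample sizes. Program (4) is convex but has up to $2^{n_j}$ terms, and the constant in Theorem 2.1(c) is large. The proofs use the logistic link and the known bound $B$.

## Appendix A: Appendix

### A.1. Construction of the cells

In Sections A.1–A.3 we condition on $\mathcal X$ and consider one block, with $m=n_j$ and $r=d_j$. Let $M=\lceil1+e^B\rceil$, so that $1/M\le|\bar a_i|\le1$.

Let the columns of an $m\times r$ matrix $F$ be a basis of $L$. Choose a set $I$ of $r$ rows maximizing $|\det F_I|$, and put $V=FF_I^{-1}$. By Cramer's rule, the entries of $V$ lie in $[-1,1]$. Every $\eta\in\mathcal E$ equals $V\eta_I$, with $\|\eta_I\|_\infty\le B$.

Set $T(a)=V^Ta\in[-m,m]^r$, so that $\eta^Ta=\eta_I^TT(a)$. The cells are the level sets of $(\lfloor BrT_l(a)\rfloor)_{l\le r}$. There are at most $(2Brm+2)^r$ of them, and (3) holds.

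The function $\chi_i$ is determined by earlier announcements and the choice of $i$. By Bayes' rule, the conditional law of the block's assignment vector, given $\mathcal H_t$ or $\mathcal G_t$, is therefore
$$\nu(a)e^{\eta^Ta}\big/E_\nu e^{\eta^Ta}, \tag{7}$$
where $\nu$ is the current distribution. Other blocks and announced outcomes do not affect this law, by conditional independence. By (3), its density with respect to $\nu$ lies in $[e^{-1},e]$.

### A.2. A preliminary lemma

We use Warren's theorem [20] in the form given by Goldberg and Jerrum [25]: any $P\ge r$ real polynomials of degree at most $k$ in $r$ variables realize at most $(8ekP/r)^r$ sign vectors in $\{-,0,+\}^P$.

Let $U\ne\emptyset$ be the unvisited part of the block. The other coordinates are constant under $\nu$, so we regard $\nu$ as a law on $\{0,1\}^U$. Let $\hat P_U$ be the product of the Bernoulli$(\hat\pi_i)$ laws over $U$. Put $K=\mathrm{KL}(\nu\|\hat P_U)$ and $c_0=\delta/M^3$.

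**Lemma A.1.** *The minimum in (4) is attained, and*
$$E_\nu(\chi_i\bar a_if)=0\quad\text{for all }f\in\mathcal P_k. \tag{8}$$
*Moreover, with $w=C_Br\log(mk)$,*
$$S:=\sum_{i\in U}E_\nu\{\gamma(\bar a_if_i)-1\}^2\le\frac{K+w}{2c_0^2}. \tag{9}$$

*Proof.* The objective is nonnegative, and it is quadratic on each of finitely many polyhedra covering $\mathcal P_k$. A quadratic that is bounded below on a polyhedron attains its minimum there, by the Frank–Wolfe theorem. Since $\Gamma'=-\gamma$, the first-order condition is (8).

Let $g_i$ be $f_i$ clipped to $[-M,M]$. Where clipping occurs, either $\bar a_if_i\ge\bar a_ig_i\ge1$ or $\bar a_if_i\le\bar a_ig_i\le-1$. Hence, everywhere,
$$\gamma(\bar a_if_i)=\gamma(\bar a_ig_i),\qquad \gamma(\bar a_if_i)\,\bar a_if_i\le\gamma(\bar a_ig_i)\,\bar a_ig_i.$$
Taking $f=f_i$ in (8) gives $E_\nu\{\gamma(\bar a_ig_i)\bar a_ig_i\}\ge0$. For $|x|\le M$ we have $x\{1-\gamma(x)\}\ge\delta x^2/M$. Therefore
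$$E_\nu(\bar a_ig_i)\ge\frac\delta M E_\nu(\bar a_ig_i)^2\ge c_0E_\nu g_i^2. \tag{10}$$
Since $|\gamma(x)-1|\le|x|$, we also have $S\le S':=\sum_{i\in U}E_\nu g_i^2$.

Round $g_i$ toward zero to a multiple of $1/m$, and call the result $\tilde g_i$. The vector $\tilde g=(\tilde g_i)_{i\in U}$ is determined by the signs of the polynomials $f_i-l/m$, for $i\in U$ and integers $|l|\le Mm$. Their number is between $r$ and $m(2Mm+1)$. By Warren's theorem, $\tilde g$ takes values in a set $\mathcal V$ with $\log|\mathcal V|+4\le w$.

For each fixed $y\in\mathbb R^U$, Hoeffding's lemma gives
$$E_{\hat P_U}\exp(4c_0\bar a^Ty-2c_0^2\|y\|_2^2)\le1.$$
Let $\Xi(a)$ be the maximum of this exponent over $y\in\mathcal V$. The entropy inequality $E_\nu\Xi\le K+\log E_{\hat P_U}e^{\Xi}$ yields
$$E_\nu(4c_0\bar a^T\tilde g-2c_0^2\|\tilde g\|_2^2)\le K+\log|\mathcal V|.$$
By (10) and the rounding, the left side is at least $4c_0(c_0S'-1)-2c_0^2S'$. As $c_0\le1$, this proves (9). ∎

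### A.3. Proof of Theorem 2.1

*(a)* Fix $a^0$ in the announced cell $\mathcal C$. The function $\eta^T(a-a^0)$ is affine in $T(a)$ and is bounded by 1 in absolute value on $\mathcal C$. Its exponential is therefore within $e/(k+1)!$ of its Taylor polynomial, which belongs to $\mathcal P_k$. By (7) and (8),
$$|E\{R_i(A_i-\hat\pi_i)\mid\mathcal G_t\}|=\frac{|E_\nu\{\chi_i\bar a_ie^{\eta^T(a-a^0)}\}|}{E_\nu e^{\eta^T(a-a^0)}}\le\frac{e^2}{(k+1)!}.$$

*(b)* Let $\nu_0$ be uniform on $\mathcal C$. By (3), $P_\eta(a)\ge P_\eta(\mathcal C)/(e|\mathcal C|)$ on $\mathcal C$. The definition of $\hat\eta$ then gives
$$K_0:=\mathrm{KL}(\nu_0\|P_{\hat\eta})\le\mathrm{KL}(\nu_0\|P_\eta)\le1+\log\{1/P_\eta(\mathcal C)\}. \tag{11}$$
The expectation of the right side is one plus the entropy of the announced cell. It is thus at most $C_Br\log(mk)$.

Divergence from a product law is at least the sum of the marginal divergences. By Pinsker's inequality, both $\|E_{\nu_0}a-\pi\|_2^2$ and $\|E_{\nu_0}a-\hat\pi\|_2^2$ are at most half the right side of (11). The triangle inequality and summation over blocks prove (b).

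*(c)* In this part, $t$ counts visits to the block, whose patients are visited in uniformly random order. Fix $\mathcal C$, and let $Q$ be the law of the procedure when the assignment vector is drawn from $\nu_0$. Under $Q$, its conditional law given the announcements is exactly the current $\nu$. By (3), $P_\eta(\cdot\mid\mathcal C)\le eQ$.

Write $K_t,S_t$ for the quantities in Lemma A.1 after $t$ visits. Suppose that $i$ is visited next, and put $\bar\chi=1/(1+\delta)$. Under $Q$, the conditional law of $(A_U,R_i)$ has divergence
$$K_t+E_\nu\,\mathrm{KL}\{\mathrm{Bern}(\chi_i)\|\mathrm{Bern}(\bar\chi)\}$$
from $\hat P_U\otimes\mathrm{Bern}(\bar\chi)$. Apply the chain rule with $(A_i,R_i)$ taken first. It shows that this quantity is at least the conditional mean of $K_{t+1}$. Also,
$$\mathrm{KL}\{\mathrm{Bern}(\chi_i)\|\mathrm{Bern}(\bar\chi)\}\le\frac{(\chi_i-\bar\chi)^2}{\bar\chi(1-\bar\chi)}=\frac{\{\gamma(\bar a_if_i)-1\}^2}{\delta}.$$
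Average over $i$ and use (9). With $C_1=1/(2c_0^2\delta)$,
$$E_Q(K_{t+1}+w\mid\text{first }t\text{ visits})\le\Big(1+\frac{C_1}{m-t}\Big)(K_t+w).$$
Up to time $(1-\delta)m$, the product of these factors is at most $e^{C_1/\delta}$. The maximal inequality for nonnegative supermartingales and (9) give
$$Q\Big(\max_{t\le(1-\delta)m}S_t>\frac{\delta^2m}{e^2}\Big)\le\frac{e^{2+C_1/\delta}(K_0+w)}{2c_0^2\delta^2m}. \tag{12}$$

Let $D_t$ be the sum of the rejection probabilities over the unvisited patients of the block. We have $1-\chi_i\le\delta+|\gamma(\bar a_if_i)-1|$. By (7) and the Cauchy–Schwarz inequality,
$$D_t\le\min\{m-t,\ \delta m+e\sqrt{mS_t}\}.$$
Thus $\max_tD_t\le2\delta m$ outside the event in (12), and $\max_tD_t\le m$ always. Transfer (12) to $P_\eta(\cdot\mid\mathcal C)$ and average using (11). Since $C_1/\delta=M^6/(2\delta^4)$,
$$E\max_tD_t\le2\delta m+\exp(C_B\delta^{-4})\,r\log(mk).$$
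Summing over blocks proves the first claim.

In the whole study, the conditional probability of rejection at step $t+1$ is at most $\min\{1,D/(n-t)\}\le\{D/(n-t)\}^{1/2}$. Summation and Jensen's inequality prove the second claim. ∎

### A.4. Bounds used in Section 2.3

Since $\log x\le\sqrt x$, Condition 6 and the Cauchy–Schwarz inequality give, for large $n$,
$$\mathcal K\le\sum_jd_j\log(d_jk)+\sum_j\sqrt{d_jn_j}\le3\sqrt{\kappa_n}\,n.$$
By the choice of $\delta$, Theorem 2.1 gives $ED\le3\delta n$ for large $n$. Consequently,
$$P(D\le\delta^{1/2}n)\to1,\qquad \frac1n\sum_i\{1-R_i+(\hat\pi_i-\pi_i)^2\}=o_P(1),\qquad \rho=o(n^{-2}). \tag{13}$$

Let $P_t$ denote the average over $U_t$, and put $\tau_t=C\{\ell/(n-t)\}^{1/2}$. With probability tending to one, for all $0\le t<n$,
$$\|P_tXX^T-\Sigma\|_{\max}\le\tau_t,\qquad \sup_{\|\theta\|_1\le1,\ x\ge0}\big|(P_t-E)(|\theta^TX|-x)_+\big|\le\tau_t. \tag{14}$$
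To see this, note that the visiting order is independent of $\mathcal X$, so the covariates in $U_t$ form an i.i.d. sample. The first bound follows from Hoeffding's inequality and a union bound.

For the second bound, fix $x$. The map $y\mapsto(|y|-x)_+$ is a contraction that vanishes at zero. Symmetrization and the contraction inequality bound the mean of the supremum over $\theta$ by $C\{\log(2p)/(n-t)\}^{1/2}$. Now apply the bounded differences inequality, with a union bound over $t$ and over a grid of mesh $1/n$ for $x\in[0,C]$.

Let $\|\theta\|_1\le1$ and $\|\theta\|_\Sigma=(\theta^T\Sigma\theta)^{1/2}$. On (14), any weights $\phi_i\in[0,1]$ with $P_t\phi\le\varepsilon$ satisfy
$$P_t|\theta^TX|\ge c\|\theta\|_\Sigma-\tau_t,\qquad P_t(\phi|\theta^TX|)\le2\sqrt\varepsilon\,\|\theta\|_\Sigma+\tau_t. \tag{15}$$
The first inequality uses $x=0$ and Condition 3. The second uses $\phi|y|\le\phi x+(|y|-x)_+$ and $(|y|-x)_+\le y^2/x$, with $x=\|\theta\|_\Sigma/\sqrt\varepsilon$.

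From now on we work on the $\mathcal X$-measurable event where the bound in Condition 2 holds and (14) holds for $t=0$. Its probability tends to one. On this event $u$ is feasible for the program defining $\hat u$, so
$$\|\hat u\|_1\le C,\qquad |q_t|\le C,\qquad (\hat u-u)^T\hat\Sigma(\hat u-u)\le C\lambda. \tag{16}$$

Given $A_i$ and $\mathcal X$, the error $\epsilon_i$ is independent of $R_i$ and of all earlier announcements. Theorem 2.1(a) and Condition 1 therefore give
$$|E(W_t\mid\mathcal G_{t-1})|\le C\rho,\qquad |E(\xi_t\mid\mathcal G_{t-1})|\le C\rho\Lambda_t,\qquad E(\xi_t^4\mid\mathcal G_{t-1})\le C\Lambda_t^4. \tag{17}$$
Write $\xi_t^\circ=\xi_t-E(\xi_t\mid\mathcal G_{t-1})$. Both $X_t$ and $q_t$ are $\mathcal G_{t-1}$-measurable.

### A.5. Proof of Lemma 2.2

By [2, Theorem 2.1], a square-integrable martingale $\mathsf M$, with realized variation $[\mathsf M]$ and predictable variation $\langle\mathsf M\rangle$, satisfies
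$$P(|\mathsf M_n|\ge x,\ [\mathsf M]_n+\langle\mathsf M\rangle_n\le y)\le2e^{-x^2/(2y)}.$$
Apply this to $\sum_tX_{t,l}\xi_t^\circ$. For every $l$, both variations are bounded by $C\sum_i(\Lambda_i^2+\epsilon_i^2)$, which is at most $Cn$ with probability tending to one. A union bound and (17) give $\|n^{-1}\sum_iX_i\xi_i\|_\infty\le\lambda/2$ with probability tending to one.

Put $\Sigma_\omega=n^{-1}\sum_i\omega_iX_iX_i^T$. By (5), (17) and Azuma's inequality, it is within $C\lambda_0$ of $n^{-1}\sum_iR_iX_iX_i^T$ entrywise, with probability tending to one. Apply (15) with $t=0$ and $\phi_i=1-R_i$. By (13) and homogeneity, with probability tending to one, every $\theta$ satisfies
$$\Big\{\frac1n\sum_iR_i(\theta^TX_i)^2\Big\}^{1/2}\ge\frac1n\sum_iR_i|\theta^TX_i|\ge c\|\theta\|_2-C\lambda_0\|\theta\|_1.$$
Hence $\theta^T\Sigma_\omega\theta\ge c\|\theta\|_2^2-C\lambda_0\|\theta\|_1^2$.

Let $\Delta=\hat\beta-\beta_0$, and let $I$ be the support of $\beta_0$. Comparing the Lasso objective at $\hat\beta$ and $\beta_0$ gives
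$$\Delta^T\Sigma_\omega\Delta+\lambda\|\Delta_{I^c}\|_1\le3\lambda\|\Delta_I\|_1.$$
As $\omega_i\ge0$, this implies $\|\Delta\|_1\le4\sqrt{s_0}\|\Delta\|_2$. Since $s_0\lambda_0\to0$, we obtain $c\|\Delta\|_2^2\le3\lambda\sqrt{s_0}\|\Delta\|_2$. The claim follows. ∎

### A.6. Proof of Lemma 2.3

Let $\Psi(v)=\lambda_0^{-1}\log\sum_l2\cosh(\lambda_0v_l)$. Then $\Psi(v)\ge\|v\|_\infty$, $\|\nabla\Psi\|_1\le1$, and $y^T\nabla^2\Psi\,y\le\lambda_0\|y\|_\infty^2$. Put $\theta_t=\nabla\Psi(v_t)$. The increments of $v_t$ are bounded in the sup norm, so
$$\|v_N\|_\infty\le\frac{\log(2p)}{\lambda_0}+\sum_{t<N}\theta_t^T(v_{t+1}-v_t)+C\lambda_0n. \tag{18}$$

If $i$ is visited at step $t+1$, its weight is $q(i)=\hat u^TX_i+\delta^{1/10}\operatorname{sign}(\theta_t^TX_i)$. By (5) and (17), the conditional mean of $\omega_i$ is $1-\phi_{t,i}+O(\rho)$. Hence $E\{\theta_t^T(v_{t+1}-v_t)\mid\mathcal H_t\}$ equals
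$$\theta_t^T\{h-(P_tXX^T)\hat u\}-\delta^{1/10}P_t|\theta_t^TX|+P_t(\phi_t\,q\,\theta_t^TX)+O(\rho).$$
When $D\le\delta^{1/2}n$ and $t<N$, we have $P_t\phi_t\le\delta^{1/4}$. By (14)–(16), the last display is then at most
$$C\tau_t+(C\delta^{1/8}-c\delta^{1/10})\|\theta_t\|_\Sigma\le C\tau_t$$
for large $n$.

Thus, with probability tending to one, the conditional means in (18) sum to at most $C\sum_t\tau_t\le C\sqrt{n\ell}$. The centered terms are bounded martingale differences, so their sum is $O_P(\sqrt n)$. The other terms in (18) are $O(\sqrt{n\ell})$. ∎

### A.7. Proofs of Lemma 2.4 and Theorem 2.5

We have $u^T\Sigma u=h^T\Sigma^{-1}h\ge\max_lh_l^2/\Sigma_{ll}\ge c$. Condition 1 and (14) give $\sigma_n^2\ge c\,u^T\hat\Sigma u\ge c$. Conditions 1–4 give $\sigma_n\le C$. By Chebyshev's inequality conditional on $\mathcal X$, we also have $n^{-1}\sum_i\psi_i^2=\sigma_n^2+o_P(1)$.

For every $t\le n$,
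$$|1\{t\le N\}q_t\xi_t-\psi_t|\le C(\Lambda_t+|\epsilon_t|)\,\zeta_t,$$
where
$$\zeta_t=1-R_t+1\{t>N\}+|\hat\pi_t-\pi_t|+|(\hat u-u)^TX_t|+\delta^{1/10}.$$
By (13) and (16), the $\zeta_t$ are bounded and their mean square is $o_P(1)$. The Cauchy–Schwarz inequality and the fourth moment bounds show that the mean square of the left side is $o_P(1)$. This proves $n^{-1}\sum_{t\le N}q_t^2\xi_t^2=\sigma_n^2+o_P(1)$.

Consider the martingale differences $q_t\xi_t^\circ/(\sigma_n\sqrt n)$, for $t\le N$. By (17), their squares sum to $1+o_P(1)$ and their fourth moments sum to $O(1/n)$. In particular, their largest absolute value tends to zero in $L^2$. These facts imply convergence of the sum to $\mathcal N(0,1)$, by McLeish's martingale central limit theorem [13]. The centering is negligible by (13) and (17). This proves Lemma 2.4.

By Lemmas 2.2 and 2.3, the last term of (6) is $O_P(s_0\ell/n)=o_P(n^{-1/2})$. Since $N/n\to1$, the limit in Theorem 2.5 follows. Finally,
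$$\max_t|\hat\xi_t-\xi_t|\le C\|\hat\beta-\beta_0\|_1=o_P(1),$$
which gives $\hat\sigma/\sigma_n\to_P1$. ∎

### A.8. Proof of Theorem 3.1

*(a)* Take the sites as blocks. Set
$$\delta=1/19200,\q\quad c_1=\tfrac12\delta\exp(-C_B\delta^{-4}),\qquad k=\lfloor e^{c_1m/r}\rfloor.$$
If $m\ge Cr\log(2r)$ with $C$ large, then $k\ge2$ and $r\log m\le c_1m$. Theorem 2.1(c) gives $ED\le3\delta n$ and $E\sum_i(1-R_i)\le n/40$. Hence $\sum_iR_i\ge n/2$ with probability at least $0.95$.

Use the estimator $\sum_ix_iW_iY_i/\sum_iR_i$. Since $W_iA_i=R_i+(1-\hat\pi_i)W_i$,
$$x_iW_iY_i-R_i\beta=x_iW_i\{\mu_i+(1-\hat\pi_i)x_i\beta+\epsilon_i\}.$$
These terms are bounded. In visiting order, their conditional means are $O(\rho)$. By Chebyshev's inequality, their sum is at most $C(\sqrt n+n\rho)$ in absolute value with probability at least $0.95$. The bound $\rho\le C\exp(-e^{c_1m/r})$ completes the proof.

*(b)* The term $cn^{-1/2}$ follows from the usual two-point argument, with $\alpha=0$, $\mu_i=1/2$ and Bernoulli outcomes.

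For the other term, divide each site into $r$ groups of size at most $\lceil m/r\rceil$. Give each group one scalar propensity coefficient. Consider a group of size $m_0$, and put $J_0=2^{m_0}\le J$. Give its patients the features $z_i=1+2^{-i}$, for $i=1,\dots,m_0$.

The $J_0$ values of $T(a)=\sum_ia_iz_i$ lie in $[0,m_0+1]$. Any two differ by at least $1/J_0$. For $l=0,\dots,J_0-1$, the coefficient $l/(2J_0)$ satisfies (2) and gives the assignment law
$$P_l(a)=y_a^l\Big/\sum_{a'}y_{a'}^l,\qquad y_a=e^{T(a)/(2J_0)}.$$
The nodes $y_a$ lie in $[1,2]$ and are separated by at least $1/(2J_0^2)$. Each denominator is at most $J_0e^{(m_0+1)/2}\le J_0^3$.

The coefficients of each Lagrange basis polynomial for these nodes are at most $(6J_0^2)^{J_0-1}$ in absolute value. Thus every function $F$ on $\{0,1\}^{m_0}$ can be written as
$$F=\sum_lc_lP_l,\qquad |c_l|\le J_0^4(6J_0^2)^{J_0-1}\|F\|_\infty. \tag{19}$$

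Put $\beta^*=(6J^2)^{-J-2}$ and $\bar P=J_0^{-1}\sum_lP_l$. We construct two priors.

Under the first prior, $\beta=\beta^*$, the index $l$ is uniform, and $\mu_i=1/2$. Outcomes are Bernoulli. Thus $A\sim\bar P$, and the $Y_i$ are conditionally independent with means $1/2+\beta^*x_iA_i$.

For the second prior, consider the following joint law of signs $s\in\{-1,1\}^{m_0}$ and assignments:
$$2^{-m_0}\bar P(a)\prod_i(1+4\beta^*x_ia_is_i)=2^{-m_0}\{\bar P(a)+F_s(a)\}. \tag{20}$$
Here $\|F_s\|_\infty\le8m_0\beta^*$. Since $8m_0J_0^5\le(6J_0^2)^3$, (19) gives $F_s=\sum_lc_{s,l}P_l$ with $|c_{s,l}|\le1/J_0$.

The numbers $2^{-m_0}(J_0^{-1}+c_{s,l})$ are nonnegative. Summing (20) shows that they add to one. Use them as a prior on $(s,l)$. Given $(s,l)$, set $\beta=0$ and $\mu_i=1/2+s_i/4$, draw $A\sim P_l$, and independently draw $Y_i\sim\mathrm{Bern}(\mu_i)$.

Under this prior $(s,A)$ has law (20). Therefore $A\sim\bar P$, and given $A$ the signs are independent with means $4\beta^*x_iA_i$. The outcomes are conditionally independent with means $1/2+\beta^*x_iA_i$, exactly as under the first prior.

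Use these priors independently across groups. The complete data then have the same law under $\beta=0$ and under $\beta=\beta^*$. For $t<\beta^*/2$, the events that an estimator is within $t$ of these two values are disjoint. They cannot both have probability at least $0.9$. Hence $t^*\ge\beta^*/2$. ∎

### A.9. Proof of Proposition 3.2

In a site with propensity $\pi\in[1/2,2/3]$, let untreated patients have $Y=0$. Let treated patients have $Y\sim\mathrm{Bern}\{1/(4\pi)\}$, so the site effect is $1/(4\pi)$. The possible values of $(A,Y)$ have probabilities $1-\pi$, $\pi-1/4$ and $1/4$. The likelihood of a site is thus a polynomial of degree at most $m$ in $\pi$.

Put $\pi^{(l)}=1/2+l/\{6(m+1)\}$ for $0\le l\le m+1$. Define two priors by giving $\pi^{(l)}$ weight $2^{-m}\binom{m+1}{l}$, one on even $l$ and the other on odd $l$. Differences of order $m+1$ annihilate the likelihood, so the two priors give the same data law. Their mean effects differ by
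$$\frac{2^{-m}(m+1)!}{4\{6(m+1)\}^{m+1}\prod_l\pi^{(l)}}\ge\tfrac12(12e)^{-m-1}.$$
This exceeds $4n^{-1/4}$ if $m\le c\log n$, with $c$ small and $n$ large. Under independent priors across sites, the average effect has variance at most $m/n$. It is therefore within $n^{-1/4}/2$ of its prior mean with probability tending to one. The disjoint-event argument of Section A.8 proves the claim. ∎
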